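# Joint Sensing and Power Allocation in Nonconvex Cognitive Radio Games: Quasi-Nash Equilibria with Globally Optimal Powers and Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cognitive radio game of Pang and Scutari, in which each secondary user chooses a sensing time, and a detection threshold and a power on every carrier, under probabilistic interference constraints and a clearing price. They proved that a feasible game has a Quasi-Nash Equilibrium (QNE), that is, a solution of the players' first-order conditions. Under the same feasibility hypothesis, we prove that it has a QNE at which each user's powers and thresholds are *jointly and globally* optimal for that user's sensing time. A deviation that also changes the sensing time gains at most a quadratic in that change, with an explicit coefficient that depends only on the sensing parameters. It follows that the equi-sensing game with at least two users has an exact Nash equilibrium, however strong the interference, once its penalty reaches an explicit threshold. Under standard sensing specifications, stated below, no smaller positive penalty suffices in the worst case. Without the penalty, we obtain an approximate Nash equilibrium whose error, relative to best-response throughput, is at most the fraction of the frame spent on sensing.

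## 1 Introduction and Motivation

In a Cognitive Radio (CR) network, secondary users (SUs) sense a licensed band and transmit on the carriers that appear free of primary users (PUs). Raising a detection threshold uncovers more transmission opportunities, but causes more missed detections. The resulting interference is the product of a missed detection probability and a transmit power. Longer sensing reduces the errors and shortens the transmission. These choices therefore have to be made together.

Pang and Scutari [1] formulated this joint design as a game with a price on aggregate interference. Its payoffs are nonconcave and its strategy sets are nonconvex, so they relaxed the Nash Equilibrium (NE) to the QNE. Their main theorem [1, Theorem 6] says that, in a feasible game, the set of QNE is nonempty and bounded, and some user transmits at each QNE. This paper asks how much a user can gain by deviating from such a point.

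### 1.1 Related work

The closest results fall into three groups.

**- Quasi-Nash equilibria** [1, 3, 4, 5]. The concept was developed in [3], applied to further CR models in [4], and recently studied for weakly convex games in [5]. For the present game, [1] shows that a QNE is optimal in the powers, in the thresholds, and in the sensing time, each *separately*. This does not exclude a profitable joint change of powers and thresholds.

**- Nash equilibria under small interference** [2]. Scutari and Pang prove existence and uniqueness of a NE under small-interference conditions. Their model includes the equi-sensing penalty, but has one false alarm rate per user and the logarithm of the throughput as payoff. We keep the per-carrier thresholds of [1] and make no claim about that variant.

**- Convexity in single-user designs** [6, 7, 8]. Quan, Cui, Sayed and Poor [6] showed that threshold optimization at fixed rates is convex when both error probabilities are at most 1/2. Concavity in power and in threshold separately is used in [7]. For general multicarrier problems, Yu and Lui [8] show that the duality gap vanishes under a time-sharing condition, which is met in the limit of many carriers. We know of no earlier joint optimality result for the present problem with finitely many carriers.

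### 1.2 Main contributions

The first-order conditions do not optimize the threshold of a carrier that receives no power. We call a QNE *proper* if each such threshold maximizes the marginal value of its carrier. For every feasible game we prove the following.

- A proper QNE exists. At every proper QNE, each user's powers and thresholds are globally optimal for the equilibrium sensing time. The gain from any deviation is bounded by a quadratic in the change of sensing time alone (Theorem 6). This strengthens [1, Theorem 6].
- Without the equi-sensing penalty, there is a price-clearing approximate NE whose error, relative to best-response throughput, is at most the user's sensing overhead (Theorem 7).
- With at least two users and a penalty $c\ge c^\star$, every proper QNE is an exact NE (Theorem 8). The threshold $c^\star$ does not depend on channel gains, power budgets or interference limits. For standard sensing data it is worst-case optimal among positive penalties (Proposition 9).

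We do not claim an exact NE for $c<c^\star$ when the sensing times are free.

Several tools are borrowed. Bounding a function by a monomial is a device of geometric programming [9]. Bounding the prices before applying a fixed-point theorem follows [2, 3]. Offsetting bounded curvature by a quadratic is standard for weakly convex problems [5]. Here the quadratic is needed in only one of a user's $2N+1$ variables, where $N$ is the number of carriers.

Sections 2 and 3 recall the model and the game. Section 4 contains the solution analysis, and Section 5 treats the equi-sensing case. Section 6 gives extensions, Section 7 shows that properness is needed, and Section 8 concludes. The longer proofs are in the Appendix.

## 2 System Model

There are $Q$ SUs and $N$ carriers. We use the normalized variables of [1] throughout. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $h=\phi/\Phi$. Logarithms are natural. Indices are dropped when one user or carrier is under discussion.

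### 2.1 The spectrum sensing problem

User $q$ samples at rate $f_q$ for a time $\tau_q\in[\tau_q^{\min},\tau_q^{\max}]\subset(0,T_q)$, where $T_q$ is the frame length. Put $t_q=\sqrt{f_q\tau_q}$, with corresponding bounds $t_q^{\min}$ and $t_q^{\max}$. With normalized threshold $\gamma_{q,k}$, the energy detector on carrier $k$ has

$$P^{\rm fa}_{q,k}=1-\Phi(\gamma_{q,k}),\qquad P^{\rm miss}_{q,k}=\Phi(z_{q,k}),\qquad z_{q,k}=s_{q,k}\gamma_{q,k}-d_{q,k}t_q. \tag{1}$$

In the notation of [1], $s_{q,k}=\sigma_{q,k|0}/\sigma_{q,k|1}$ and $d_{q,k}=(\mu_{q,k|1}-\mu_{q,k|0})/\sigma_{q,k|1}$. A primary signal increases both the mean and the variance of the received energy, so $0<s_{q,k}\le1$ and $d_{q,k}>0$. Formula (1) follows from the definition $P^{\rm miss}=1-P^{\rm d}$ in [1]; the transformed formula displayed there omits the complement.

We require $P^{\rm fa}_{q,k}\le\beta_{q,k}$ and $P^{\rm miss}_{q,k}\le\alpha_{q,k}$, with $\alpha_{q,k},\beta_{q,k}\in(0,1/2]$. Writing $\hat\beta=\Phi^{-1}(1-\beta)$ and $\hat\alpha=\Phi^{-1}(\alpha)$, this means

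$$\gamma\in\Gamma(t):=[\hat\beta,\bar\gamma(t)],\qquad \bar\gamma(t)=(\hat\alpha+dt)/s.$$

On $\Gamma(t)$ we have $z\le0\le\gamma$ and $z<\gamma$. We call $f,T,\tau^{\min},\tau^{\max},s,d,\alpha,\beta$ the *sensing data*.

### 2.2 The transmission phase

The powers of user $q$ lie in

$$\mathcal P_q=\Big\{p_q:\ \sum_kp_{q,k}\le P_q,\ \ 0\le p_{q,k}\le p_{q,k}^{\max}\Big\}.$$

Define

$$A_q(t)=1-\frac{t^2}{f_qT_q},\qquad a_{q,k}=\frac{|H_{qq}(k)|^2}{\sigma_{q,k}^2+\sum_{j\ne q}|H_{jq}(k)|^2p_{j,k}}.$$

The throughput of user $q$ and the interference it causes at the PU are

$$R_q=A_q(t_q)\sum_k\Phi(\gamma_{q,k})\log(1+a_{q,k}p_{q,k}),\qquad J_q=\sum_kw_{q,k}\Phi(z_{q,k})\,p_{q,k}. \tag{2}$$

The interference constraints are $J_q\le I_q^{\max}$ and $\sum_qJ_q\le I^{\max}$. We call the gains, noise powers, budgets, masks, weights and interference limits the *transmission data*. Cross gains are arbitrary. Direct gains are nonzero, and the remaining transmission data are positive.

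## 3 Game-Theoretic Formulation

Let $\mathcal T_q$ be the interval of those $t\in[t_q^{\min},t_q^{\max}]$ for which every $\Gamma_{q,k}(t)$ is nonempty. For $x_q=(t_q,p_q,\gamma_q)$, define the polytope $\mathcal Y_q$ and the strategy set $\mathcal X_q$ by

$$\mathcal Y_q=\{x_q:\ t_q\in\mathcal T_q,\ p_q\in\mathcal P_q,\ \gamma_{q,k}\in\Gamma_{q,k}(t_q)\ \forall k\},\qquad \mathcal X_q=\{x_q\in\mathcal Y_q:\ J_q\le I_q^{\max}\}.$$

**Players' optimization.** Given $x_{-q}$ and a price $\pi$, user $q$ maximizes over $\mathcal X_q$ the payoff

$$\theta_q(x;\pi)=R_q-\pi J_q-\Omega_q,\qquad \Omega_q=\frac c2\Big(\frac{t_q}{\sqrt{f_q}}-\frac1Q\sum_j\frac{t_j}{\sqrt{f_j}}\Big)^2. \tag{3}$$

**Price equilibrium.** The price satisfies

$$0\le\pi\ \perp\ I^{\max}-\sum_qJ_q\ge0. \tag{4}$$

The case $c=0$ is the main game of [1], and $c>0$ is its equi-sensing game. Taking $I^{\max}>\sum_qI_q^{\max}$ forces $\pi=0$ and gives the game with individual constraints only. We write

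$$c_q=\partial^2\Omega_q/\partial t_q^2=c\,(1-1/Q)^2/f_q.$$

## 4 Solution Analysis

### 4.1 Feasibility conditions

The strategy sets are nonempty exactly when

$$d_{q,k}\,t_q^{\max}\ge s_{q,k}\hat\beta_{q,k}-\hat\alpha_{q,k}\qquad\text{for all }q,k. \tag{5}$$

This is the hypothesis of [1, Theorem 6], and we assume it from now on.

### 4.2 NE, QNE and proper QNE

Let $\mathcal L_q=\theta_q-\lambda_qJ_q$.

**Definition 1** ([1]). A pair $(x,\pi)$ satisfying (4) is a *NE* if each $x_q$ maximizes $\theta_q(\cdot,x_{-q};\pi)$ over $\mathcal X_q$. A triple $(x,\pi,\lambda)$ with $x_q\in\mathcal Y_q$ is a *QNE* if it satisfies (4) and, for all $q$,

$$(x_q'-x_q)^T\nabla_{x_q}\mathcal L_q\le0\qquad\forall x_q'\in\mathcal Y_q, \tag{6}$$

$$0\le\lambda_q\ \perp\ I_q^{\max}-J_q\ge0. \tag{7}$$

**Definition 2.** A QNE is *proper* if, whenever $p_{q,k}=0$, the threshold $\gamma_{q,k}$ maximizes over $\Gamma_{q,k}(t_q)$ the marginal value

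$$\gamma\mapsto A_q(t_q)\,a_{q,k}\Phi(\gamma)-(\pi+\lambda_q)\,w_{q,k}\Phi(s_{q,k}\gamma-d_{q,k}t_q). \tag{8}$$

Carriers with $p_{q,k}=0$ are called *idle*. A QNE without idle carriers is automatically proper. The function (8) is concave, because $z\le0\le\gamma$ (cf. [6]).

To write these conditions in a convenient form, put

$$\chi_{q,k}=A_q\phi(\gamma_{q,k})\frac{\log(1+a_{q,k}p_{q,k})}{p_{q,k}}-(\pi+\lambda_q)w_{q,k}s_{q,k}\phi(z_{q,k}),$$

$$D_q=\partial_{t_q}\mathcal L_q+\sum_k\frac{d_{q,k}}{s_{q,k}}\big[\partial_{\gamma_{q,k}}\mathcal L_q\big]_+.$$

The quotient in $\chi_{q,k}$ is given its limiting value $a_{q,k}$ at $p_{q,k}=0$. Both functions are then continuous, and $\partial_{\gamma_{q,k}}\mathcal L_q=p_{q,k}\chi_{q,k}$.

**Lemma 3.** *A triple with $x_q\in\mathcal Y_q$ that satisfies (4) and (7) is a proper QNE if and only if, for all $q$ and $k$,*

$$(p'-p_q)^T\nabla_{p_q}\mathcal L_q\le0\qquad\forall p'\in\mathcal P_q, \tag{P}$$

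$$(\gamma'-\gamma_{q,k})\,\chi_{q,k}\le0\qquad\forall\gamma'\in\Gamma_{q,k}(t_q), \tag{G}$$

$$(t'-t_q)\,D_q\le0\qquad\forall t'\in\mathcal T_q. \tag{T}$$

*Proof.* Condition (6) splits into (P) and an inequality in $(t_q,\gamma_q)$. For variations that keep $t_q$ fixed, that inequality is (G) on the non-idle carriers. On idle carriers, (G) is the optimality condition for the concave function (8).

Now assume (G), and put $\xi_k=p_k\chi_k$. If $\xi_k>0$ then $\gamma_k=\bar\gamma_k(t_q)$, and if $\xi_k<0$ then $\gamma_k=\hat\beta_k$. Hence

$$\max_{\gamma'\in\Gamma_k(t')}\xi_k(\gamma'-\gamma_k)=\frac{d_k}{s_k}[\xi_k]_+(t'-t_q).$$

The full inequality in $(t_q,\gamma_q)$ is therefore equivalent to (T). ∎

### 4.3 The problem on one carrier

Fix $a>0$ and multipliers $\nu,\mu\ge0$ with $\nu+\mu>0$. Define

$$\ell(t,p,\gamma)=A(t)\Phi(\gamma)\log(1+ap)-(\nu\Phi(z)+\mu)p,\qquad W(t)=\max_{p\ge0,\ \gamma\in\Gamma(t)}\ell. \tag{9}$$

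Define $\chi$ as above, with $\nu$ in place of $(\pi+\lambda)w$. Although $\ell$ is not concave, the following first-order conditions are sufficient.

**Lemma 4.** *Fix $t\in\mathcal T$. Suppose that $(p^\star,\gamma^\star)\in\mathbb R_+\times\Gamma(t)$ satisfies $0\le p^\star\perp-\partial_p\ell\ge0$, and $(\gamma-\gamma^\star)\chi\le0$ for all $\gamma\in\Gamma(t)$. Then it attains $W(t)$. Every maximizer has $p=p^\star$, and also $\gamma=\gamma^\star$ if $p^\star>0$.*

*Proof.* See Appendix A. ∎

Next we bound the curvature of $W$. Call a user's sensing data *standard* if

$$\alpha_k\le0.1,\quad\beta_k\le0.1,\quad s_k\ge1/2\quad\text{for all }k,\qquad\text{and}\quad\tau^{\max}\le T/10.$$

The first two bounds are the WRAN specifications quoted in [1]. For a Gaussian primary signal, the third says that the detection SNR is at most 0 dB.

Put $\kappa(t)=-A'(t)/A(t)=2t/(fT-t^2)$ and $h_0(t)=h(s\hat\beta-dt)$. Define

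$$\Lambda(t)=\begin{cases}A\,(1-\beta)\,(dh_0-\kappa)^2&\text{for standard sensing data},\\[2pt] A\,\big(d^2h_0^2+3d^2/s^2+2\kappa^2\big)&\text{otherwise}.\end{cases} \tag{10}$$

This function does not involve $a$, $\nu$ or $\mu$.

**Lemma 5.** *Suppose that $\mathcal T$ is not a single point. Then $W$ is continuously differentiable on $\mathcal T$, and $W'=\partial_t\ell+(d/s)[\partial_\gamma\ell]_+$ at any maximizer in (9). For $t_1<t_2$ in $\mathcal T$,*

$$W'(t_2)-W'(t_1)\le\int_{t_1}^{t_2}\Lambda(t)\,\mathrm dt. \tag{11}$$

*Proof.* See Appendix B. ∎

### 4.4 Existence and global optimality of a proper QNE

Let $L_q=\max_{t\in\mathcal T_q}\sum_k\Lambda_{q,k}(t)$. This constant depends only on the sensing data of user $q$.

**Theorem 6.** *Assume (5), and let $c\ge0$.*

*(a) The game has a proper QNE. At every QNE some power is positive, and*
$$\pi I^{\max}+\sum_q\lambda_qI_q^{\max}<QN.$$

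*(b) At every proper QNE $(x^\star,\pi^\star,\lambda^\star)$, for every $q$ and every $x_q\in\mathcal X_q$,*

$$\theta_q(x_q,x_{-q}^\star;\pi^\star)-\theta_q(x^\star;\pi^\star)\le\frac{L_q-c_q}{2}\,(t_q-t_q^\star)^2. \tag{12}$$

*In particular, $(p_q^\star,\gamma_q^\star)$ is globally optimal for the sensing time $t_q^\star$.*

*(c) For any prescribed sensing times $t_q\in\mathcal T_q$, the game in the powers and thresholds, with the price condition (4), has a NE.*

*Proof.* See Appendix C. ∎

For $c=0$, giving up stationarity in the sensing time yields a bound that is uniform over all deviations.

**Theorem 7.** *Assume (5), and let $c=0$. There is a pair $(x^\star,\pi^\star)$, with $x_q^\star\in\mathcal X_q$ and satisfying (4), such that each $(p_q^\star,\gamma_q^\star)$ is globally optimal for $t_q^\star$, and each user has a best response $\tilde x_q$ over all of $\mathcal X_q$ with*

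$$\theta_q(\tilde x_q,x^\star_{-q};\pi^\star)-\theta_q(x^\star;\pi^\star)\le\frac{\tau_q^\star}{T_q}\,R_q(\tilde x_q,x_{-q}^\star). \tag{13}$$

*Proof.* See Appendix C. ∎

For example, with individual constraints only, a user who senses for 2% of the frame at this point obtains at least 98% of its best-response throughput.

## 5 The Equi-sensing Case

Pang and Scutari introduced the penalty $\Omega_q$ to align the sensing periods, and studied the QNE as $c\to\infty$ [1, Theorem 7]. By (12), a finite penalty already produces exact Nash equilibria. For $Q\ge2$, set

$$c^\star=\Big(\frac Q{Q-1}\Big)^2\max_qf_qL_q.$$

**Theorem 8.** *Assume (5), and let $Q\ge2$. The following hold for all transmission data.*

*(a) If $c\ge c^\star$, every proper QNE is a NE. In particular, a NE exists.*

*(b) If $c>c^\star$, every NE agrees with a proper QNE, except possibly in the thresholds of idle carriers.*

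*(c) Suppose that the intervals $\mathcal T_q/\sqrt{f_q}$ have a common point. Then the differences $\sqrt{\tau_q}-\sqrt{\tau_j}$ and the penalties $\Omega_q$ are $O(1/c)$ as $c\to\infty$, uniformly over the proper QNE.*

For standard sensing data the constant $L_q$ cannot be reduced.

**Proposition 9.** *Let $Q\ge2$. Give user 1 any standard sensing data for which $\mathcal T_1$ has positive length, and let $0<c<(Q/(Q-1))^2f_1L_1$. Then there are transmission data, and standard feasible sensing data for the other users, such that $c^\star=(Q/(Q-1))^2f_1L_1$ and the game has no NE.*

Both results are proved in Appendix D.

## 6 Extension of the Framework

**Multiple PUs.** Consider finitely many local and global interference constraints of the form (2), with nonnegative weights and positive limits. This covers several PUs and per-carrier limits. Give each constraint its own multiplier or price. In Appendix C, $\nu_k$ becomes the corresponding weighted sum of these multipliers, and (21) bounds each multiplier as before. Lemmas 4 and 5 hold for every $\nu\ge0$. Theorems 6–8 therefore hold with the same $L_q$ and $c^\star$, the sum in Theorem 6(a) being taken over all constraints.

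**The exact energy detector.** Theorem 6(c) does not depend on the normal approximation (1). For Gaussian signals and a prescribed number $n$ of samples,

$$1-P^{\rm fa}=F_n(x),\qquad P^{\rm miss}=F_n(\vartheta x).$$

Here $F_n$ is the Gamma$(n,1)$ distribution function and $0<\vartheta<1$. The threshold $x$ ranges over a compact subinterval of $(0,\infty)$, assumed nonempty.

The proof of Lemma 4 needs only two properties of the detector.

1. The ratio of the derivatives of $1-P^{\rm fa}$ and $P^{\rm miss}$ decreases, so that stationary points of the marginal value are maximizers. Here the ratio is $\vartheta^{-n}e^{-(1-\vartheta)x}$.
2. The ratio of their logarithmic derivatives decreases strictly. Here it is $S(\vartheta x)/S(x)$, where $S(x)=\int_0^1u^{n-1}e^{x(1-u)}\,\mathrm du$. The Taylor coefficients of $S$ are positive, so $\log S(e^y)$ is strictly convex in $y$, which gives the claim.

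The proof of Theorem 6(c) then applies unchanged.

## 7 An Example

Theorem 6(b) fails for general QNE, and by an unbounded factor. Take one user and $N$ identical carriers, with $a=w=1$ and $s=d=\alpha=\beta=1/2$. Let $t=t^{\max}$ be large, and set $fT=2t^2$, $m=\Phi(-t/2)$ and $I_1^{\max}=Nm$. Make all other limits large. Consider the point with sensing variable $t$ and

$$(p_1,\gamma_1)=(N,0),\qquad(p_k,\gamma_k)=(0,t)\ \ (k\ge2),\qquad\pi=0,\qquad\lambda=\frac1{4(N+1)m}.$$

Here $\partial_{p_1}\mathcal L=0$. For large $t$ we have $\lambda>1$, so $\partial_{p_k}\mathcal L=(\Phi(t)-\lambda)/2<0$ for $k\ge2$. Put $B=Nh(-t/2)/(2N+2)$, which tends to infinity with $t$. Then

$$4\,\partial_{\gamma_1}\mathcal L=h(0)\log(1+N)-B<0,\qquad4\,\partial_t\mathcal L=B-\tfrac2t\log(1+N)>0.$$

The point is therefore a QNE, with throughput $\frac14\log(1+N)$. At the same sensing time, the feasible choice $p_k=1$, $\gamma_k=0$ for all $k$ yields $\frac N4\log2$.

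## 8 Conclusions

Feasibility alone guarantees a QNE that withstands every joint change of powers and thresholds. Any remaining gain requires a change of sensing time, and its bound does not depend on the transmission data. For two or more users, a finite equi-sensing penalty removes this gain at every interference level. For standard sensing data we have found the least positive penalty that guarantees a NE in the worst case. The convergence of distributed algorithms to these equilibria under strong interference is not addressed here.

## Appendix A: Proof of Lemma 4

Let $\delta(x)=x+h(x)$, so that $h'=-h\delta$. Sampford's inequalities [10] state that $-1<h'<0$ and $h''>0$ on $\mathbb R$. Hence $h$ is decreasing, and $\delta$ is positive, strictly increasing and convex.

Suppose first that $p^\star=0$. The marginal value $Aa\Phi(\gamma)-\nu\Phi(z)$ is concave in $\gamma$ and is maximized at $\gamma^\star$, where it is at most $\mu$. Since $\log(1+ap)<ap$ for $p>0$, we get $\ell<0$ whenever $p>0$. This proves the claim in this case.

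Now let $p^\star>0$. Write $r=\log(1+ap)$, $m=\Phi(z)$ and $U=A\Phi(\gamma)r$, and use stars for values at $(p^\star,\gamma^\star)$. The elasticity

$$\frac{\mathrm d\log r}{\mathrm d\log p}=\frac{1-e^{-r}}r$$

is strictly decreasing and lies in $(0,1)$. If $\epsilon$ is its value at $p^\star$, then

$$r/r^\star\le(p/p^\star)^\epsilon. \tag{14}$$

Put $b=\nu m^\star p^\star/U^\star\ge0$. Stationarity in $p$ reads $(\epsilon-b)U^\star=\mu p^\star$, so $b\le\epsilon$.

Consider $\psi(\gamma)=\log\Phi(\gamma)-b\log\Phi(z)$. Its derivative is

$$\psi'(\gamma)=h(z)\Big[\frac{h(\gamma)}{h(z)}-bs\Big].$$

The ratio $h(\gamma)/h(z)$ is strictly decreasing in $\gamma$, because its logarithmic derivative is $-\delta(\gamma)+s\delta(z)<0$. Also $U^\star\psi'(\gamma^\star)=p^\star\chi$. The first-order condition therefore makes $\gamma^\star$ the unique maximizer of $\psi$ on $\Gamma(t)$, and so

$$\Phi(\gamma)/\Phi(\gamma^\star)\le(m/m^\star)^b. \tag{15}$$

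Multiply (14) and (15), and apply the arithmetic–geometric mean inequality with weights $b$, $\epsilon-b$ and $1-\epsilon$:

$$U\le U^\star\Big(\frac{mp}{m^\star p^\star}\Big)^b\Big(\frac p{p^\star}\Big)^{\epsilon-b}\le(1-\epsilon)U^\star+\nu mp+\mu p.$$

Thus $\ell\le(1-\epsilon)U^\star=\ell^\star$. Since $\ell^\star>0$, a maximizer has $p>0$. Equality in (14) and (15) then forces $(p,\gamma)=(p^\star,\gamma^\star)$. ∎

## Appendix B: Proof of Lemma 5

We need one more Gaussian inequality:

$$\delta'(z)\ge\delta(z)^2/3\qquad(z\le0). \tag{16}$$

To prove it, let $X$ have density $\phi(z-x)/\Phi(z)$ on $x\ge0$. Its mean is $\delta(z)$ and its variance is $\delta'(z)$. The density is nonincreasing, so by Khinchine's theorem [11, Sec. V.9], $X$ is distributed as the product of a uniform variable on $[0,1]$ and an independent variable. Hence $\mathbb EX^2\ge\frac43(\mathbb EX)^2$, which is (16).

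**Step 1: differentiability.** Put $G=A(t)\Phi(\gamma)$, $C=(\nu\Phi(z)+\mu)/a$ and $F(t,\gamma)=\max_{p\ge0}\ell$. The maximizing power is $[G/C-1]_+/a$. Thus

$$F=G\log(G/C)-G+C\quad\text{if }G>C,\qquad F=0\quad\text{otherwise}.$$

The function $F$ is $C^1$ for $0<t<\sqrt{fT}$ and $\gamma\in\mathbb R$, and smooth where it is positive. Its gradient is $\nabla_{t,\gamma}\ell$ at the maximizing power.

If $W(t)>0$, the maximizing threshold $\gamma(t)$ is unique by Lemma 4. If $W(t)=0$, then $\nabla F=0$ at every maximizer. So $F_t+(d/s)[F_\gamma]_+$ has the same value at all maximizers, and by compactness this value is continuous in $t$.

Write $\gamma=\hat\beta+\xi(\bar\gamma(t)-\hat\beta)$ with $\xi\in[0,1]$. For $t$ interior to $\mathcal T$, every maximizer has $\xi F_\gamma=[F_\gamma]_+$. Danskin's theorem gives the stated formula for $W'$ in the interior. It extends to the endpoints by continuity.

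**Step 2: the Hessian.** Take $t\in\mathcal T$ and $\gamma\in\Gamma(t)$ with $F>0$. Set

$$r=\log\frac GC,\qquad y=1-e^{-r},\qquad\eta=\frac{h(\gamma)}s,\qquad\rho=\frac{\nu\phi(z)}{\nu\Phi(z)+\mu}.$$

Note that $0\le\rho\le h(z)\le h_0$, and that $F_\gamma=sG(r\eta-y\rho)$. Along any straight line,

$$\frac{\ddot F}G=\Big(\frac{\dot G}G-\frac{\dot C}C\Big)^2+r\frac{\ddot G}G-y\frac{\ddot C}C. \tag{17}$$

In the direction $(\dot t,\dot\gamma)=(1,u/s)$ we have

$$\frac{\dot G}G=\eta u-\kappa,\qquad\frac{\ddot G}G=\frac{A''}A-2\kappa\eta u-\frac{\gamma\eta u^2}s,\qquad\frac{\dot C}C=\rho(u-d),\qquad\frac{\ddot C}C=-z\rho(u-d)^2.$$

Since $A''<0$ and $s\le1$, it follows that $\ddot F\le G\,E(u)$, where

$$E(u)=\big(\eta u+\rho(d-u)-\kappa\big)^2-r\eta(2\kappa u+\gamma u^2)+y\rho z(u-d)^2. \tag{18}$$

Steps 3–5 prove that $G\,E(u)\le\Lambda(t)$ in each of three cases:

- (i) $\gamma=\hat\beta$ and $u=0$;
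- (ii) $u=d$;
- (iii) $F_\gamma=0$ and $u$ is arbitrary.

**Step 3: the structure of case (iii).** Put $Y=r\eta=y\rho>0$ and $\omega=\rho-\eta=\rho(1-y/r)$. The inequalities $2\tanh(r/2)\le r\le e^r-1$ are equivalent to $y/2\le1-y/r\le y$. Hence

$$Y/2\le\omega\le Y. \tag{19}$$

Let $\Delta=\delta(\gamma)-\delta(z)>0$. Then $\omega\le h(z)-h(\gamma)=\gamma-z-\Delta$, so

$$K:=Y(\gamma-z)-\omega^2\ge Y\Delta+\omega(Y-\omega)>0.$$

Formula (17) in the direction $(0,1/s)$ gives $F_{\gamma\gamma}\le-s^2GK<0$. Also, (18) becomes

$$E(u)=(\rho d-\kappa-\omega u)^2-Y\big[2\kappa u+\gamma u^2-z(u-d)^2\big]. \tag{20}$$

This quadratic has leading coefficient $-K$, and

$$E'(d)=-2\big[\omega\eta d+\kappa(Y-\omega)+Y\gamma d\big]\le0.$$

Thus $E(u)\le E(d)$ for $u\ge d$, and only $u\le d$ needs to be considered.

**Step 4: general sensing data.** For $0\le u\le d$, the last two terms of (18) are nonpositive. Since $\eta\le h(0)/s<1/s$,

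$$E(u)\le\max\{\kappa,\ d\eta,\ d\rho\}^2\le d^2h_0^2+d^2/s^2+\kappa^2.$$

It remains to treat case (iii) with $u=-v<0$. Expanding (20) and dropping the term $Yzd^2\le0$ gives

$$E(-v)\le(\rho d-\kappa)^2+2v\big[d(\omega\rho+Yz)+\kappa(Y-\omega)\big]-Kv^2.$$

By (19), $\omega\rho+Yz\le\omega(\rho+z)\le\omega\delta(z)$. With the lower bound on $K$,

$$\begin{aligned}E(-v)&\le(\rho d-\kappa)^2+\big[2d\omega\delta(z)v-Y\Delta v^2\big]+(Y-\omega)\big[2\kappa v-\omega v^2\big]\\&\le(\rho d-\kappa)^2+\frac{d^2\omega^2\delta(z)^2}{Y\Delta}+\frac{Y-\omega}\omega\,\kappa^2.\end{aligned}$$

Convexity of $\delta$ and (16) give $\Delta\ge\delta'(z)(\gamma-z)\ge\omega\,\delta(z)^2/3$. By (19), the last two terms are then at most $3d^2$ and $\kappa^2$. Hence $E(-v)\le d^2h_0^2+3d^2+2\kappa^2$. As $0<G\le A$, the second expression in (10) bounds $GE$ in all three cases.

**Step 5: standard sensing data.** Let $x_0=\Phi^{-1}(0.9)=1.2815\ldots$, for which $\phi(x_0)=0.17549\ldots$. We have $\gamma\ge x_0$ and $z\le-x_0$. Also $dt=s\gamma-z\ge1.92$, and $\kappa t=2\tau/(T-\tau)\le2/9$. Therefore

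$$\eta\le0.4,\qquad h_0\ge h(z)\ge1.75,\qquad\delta(z)\le\tfrac12,\qquad\kappa_0:=\kappa/d\le0.12.$$

In case (i), $G=A(1-\beta)$. Since $0\le\rho\le h_0$ and $2\kappa\le dh_0$, we get $E(0)\le(\rho d-\kappa)^2\le(dh_0-\kappa)^2$, as required.

In case (ii), $E(d)\le(\eta d-\kappa)^2\le0.16\,d^2$.

In case (iii), write $u=d(1-v)$ with $v\ge0$. Then (20) reads

$$E/d^2=(\eta-\kappa_0+\omega v)^2-Y\big[2\kappa_0(1-v)+\gamma(1-v)^2-zv^2\big].$$

Use (19), $\gamma\ge\frac54$, and $\omega+z\le\delta(z)-\eta\le\frac12-\eta$ to obtain

$$E/d^2\le(\eta-\kappa_0)^2+Y\Big[\eta(2v-v^2)+\kappa_0(v-2)+\tfrac12v^2-\tfrac54(1-v)^2\Big].$$

We have $2v-v^2\le1$, and

$$\tfrac12v^2-\tfrac54(1-v)^2=\tfrac56-\tfrac34\big(v-\tfrac53\big)^2,\qquad\tfrac34\big(v-\tfrac53\big)^2\ge[v-2]_+.$$

So the bracket is at most $\eta+\frac56\le1.24$. Since $Y\le h_0$, cases (ii) and (iii) both satisfy

$$E/d^2\le0.16+1.24\,h_0\le0.9\,(h_0-0.12)^2\le(1-\beta)(h_0-\kappa_0)^2.$$

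The middle inequality holds at $h_0=1.75$, where it reads $2.33\le2.391\ldots$, and its right side grows faster from there on. Thus $GE\le\Lambda$.

**Step 6: conclusion.** Let $t_0$ be interior to $\mathcal T$ with $W(t_0)>0$, and let $t_n\downarrow t_0$. The unique maximizer $\gamma(t)$ is continuous near $t_0$. After passing to a subsequence, $F_\gamma(t_n,\gamma(t_n))$ is always negative, always positive, or always zero.

Accordingly, $\gamma(t_n)=\sigma(t_n)$ for one of three smooth curves $\sigma$: the constant $\hat\beta$, the line $\bar\gamma$, or the local solution of $F_\gamma=0$ through $(t_0,\gamma(t_0))$. The last curve exists because $F_{\gamma\gamma}<0$ there, by Step 3.

Put $\varphi(t)=F(t,\sigma(t))$. Step 1 gives $W'=\varphi'$ at each $t_n$, and hence at $t_0$. For all three curves $F_\gamma\,\sigma''=0$ at $t_0$. Cases (i), (ii) and (iii), respectively, therefore give $\varphi''(t_0)\le\Lambda(t_0)$.

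So the upper right Dini derivative of the continuous function $W'$ is at most $\Lambda$ at interior points where $W>0$. This proves (11) when $W>0$ on $(t_1,t_2)$. Otherwise, let $t'$ and $t''$ be the first and last zeros of $W$ in $[t_1,t_2]$. Apply the result to $[t_1,t']$ and $[t'',t_2]$, and use $W'(t')=W'(t'')=0$ and $\Lambda\ge0$. ∎

## Appendix C: Proofs of Theorems 6 and 7

**Theorem 6(a).** Consider the compact convex set

$$\mathcal K=\prod_q\Big(\mathcal T_q\times\mathcal P_q\times\prod_k\Gamma_{q,k}(t_q^{\max})\times[0,N/I_q^{\max}]\Big)\times[0,QN/I^{\max}].$$

With $\Pi$ denoting Euclidean projection, define a continuous self-map of $\mathcal K$ by

$$t_q\mapsto\Pi_{\mathcal T_q}(t_q+D_q),\qquad p_q\mapsto\Pi_{\mathcal P_q}(p_q+\nabla_{p_q}\mathcal L_q),\qquad\gamma_{q,k}\mapsto\Pi_{\Gamma_{q,k}(t_q)}(\gamma_{q,k}+\chi_{q,k}),$$

$$\lambda_q\mapsto\Pi_{[0,N/I_q^{\max}]}(\lambda_q+J_q-I_q^{\max}),\qquad\pi\mapsto\Pi_{[0,QN/I^{\max}]}\Big(\pi+\sum_qJ_q-I^{\max}\Big).$$

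Brouwer's theorem gives a fixed point. At this point $x_q\in\mathcal Y_q$, and (P), (G) and (T) hold. Taking $p'=0$ in (P) yields

$$(\pi+\lambda_q)J_q\le\sum_kA_q\Phi(\gamma_{q,k})\frac{a_{q,k}p_{q,k}}{1+a_{q,k}p_{q,k}}<N. \tag{21}$$

If $J_q>I_q^{\max}$, the fixed-point equation forces $\lambda_q=N/I_q^{\max}$, which contradicts (21). If $J_q<I_q^{\max}$, it forces $\lambda_q=0$. So (7) holds. Summing (21) over $q$ gives (4) in the same way. By Lemma 3 the fixed point is a proper QNE.

Every QNE satisfies (21). Summing over $q$ and using (4) and (7) gives the bound on the multipliers. If all powers were zero, then $\pi=\lambda_q=0$ and $\nabla_{p_q}\mathcal L_q>0$, contradicting (P).

**Theorem 6(b).** Fix $q$, and put $\nu_k=(\pi^\star+\lambda_q^\star)w_{q,k}$. Since $\mathcal P_q$ is a polytope, (P) has multipliers. Let $\mu_k\ge0$ be the sum of the multipliers of the budget and of the $k$-th mask. Let $\ell_k$ and $W_k$ be the corresponding functions (9). Then

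$$0\le p_k^\star\perp-\partial_p\ell_k\ge0,\qquad\sum_k\mu_k(p_k-p_k^\star)\le0\quad\forall p\in\mathcal P_q.$$

In particular $\nu_k+\mu_k>0$. By (G) and Lemma 4, $\ell_k(t^\star,p_k^\star,\gamma_k^\star)=W_k(t^\star)$.

Now

$$\theta_q=\sum_k\ell_k+\lambda_q^\star J_q+\sum_k\mu_kp_k-\Omega_q,$$

and (7) gives $\lambda_q^\star J_q(x_q)\le\lambda_q^\star J_q(x_q^\star)$ for $x_q\in\mathcal X_q$. Put $V=\sum_kW_k-\Omega_q(\cdot,t_{-q}^\star)$. For $x_q=(t,p,\gamma)\in\mathcal X_q$ we obtain

$$\theta_q(x_q,x_{-q}^\star;\pi^\star)-\theta_q(x^\star;\pi^\star)\le V(t)-V(t^\star)-\sum_k\big[W_k(t)-\ell_k(t,p_k,\gamma_k)\big]. \tag{22}$$

Each bracket is nonnegative. This proves (12) for $t=t^\star$, using only (P), (G) and (7).

If $\mathcal T_q$ is not a single point, Lemma 5 shows that $V'(t^\star)=D_q$ and that $V(t)-\frac12(L_q-c_q)t^2$ is concave. Hence

$$V(t)-V(t^\star)\le D_q\,(t-t^\star)+\tfrac12(L_q-c_q)(t-t^\star)^2,$$

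and (T) gives (12).

**Theorem 6(c).** Freeze the sensing times in the map of part (a). A fixed point satisfies (P), (G), (4) and (7). It is a NE of the restricted game by (22) with $t=t^\star$. ∎

**Theorem 7.** In the map of part (a), replace the image of $t_q$ by the convex hull of the $t$-components of user $q$'s best responses to $(x_{-q},\pi)$. The set $\mathcal X_q$ is fixed, nonempty and compact. By Berge's theorem, this correspondence is upper semicontinuous with nonempty compact convex values. Kakutani's theorem gives a fixed point. It satisfies (P), (G), (4) and (7), so by (22) each $(p_q^\star,\gamma_q^\star)$ is optimal for $t_q^\star$.

By construction, some best response $\tilde x_q=(\tilde t,\tilde p,\tilde\gamma)$ has $\tilde t\le t_q^\star$. Raising $\tilde t$ to $t_q^\star$ enlarges each $\Gamma_{q,k}$ and does not increase $J_q$. So $(t_q^\star,\tilde p,\tilde\gamma)\in\mathcal X_q$, and its charge $\pi^\star J_q$ is no larger than that of $\tilde x_q$. Its throughput is that of $\tilde x_q$ multiplied by

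$$A_q(t_q^\star)/A_q(\tilde t)\ge1-\tau_q^\star/T_q.$$

Its payoff is at most $\theta_q(x^\star;\pi^\star)$, and (13) follows. ∎

## Appendix D: Proofs of Theorem 8 and Proposition 9

**Theorem 8.** Part (a) follows from Theorem 6, because $c\ge c^\star$ means $c_q\ge L_q$ for all $q$.

For (b), let $(x,\pi)$ be a NE. For each $q$, freeze $(x_{-q},\pi)$ in the map of Appendix C. A fixed point $(x_q',\lambda_q)$ satisfies (P), (G), (T) and (7). So (12) and (22) hold with $x_q'$ in place of $x_q^\star$.

At the best response $x_q$ their left side is nonnegative. Since $c_q>L_q$, (12) forces $t_q=t_q'$. Every bracket in (22) must then vanish. By Lemma 4, $x_q$ and $x_q'$ differ only in idle thresholds. These thresholds affect neither the interference nor the other users' conditions. Hence $(x',\pi,\lambda)$ is a proper QNE.

For (c), put $u_q=\sqrt{\tau_q}$ and let $\bar u$ be the mean of the $u_q$. Every QNE lies in the compact set $\mathcal K$, which does not depend on $c$. Hence, uniformly,

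$$D_q=c\,(1-1/Q)\,(\bar u-u_q)/\sqrt{f_q}+O(1).$$

Let $u^\circ$ be a common point of the intervals, and suppose $u^\circ\ge\bar u$; the other case is symmetric. If $u_q<\bar u$, then $t_q$ can be increased within $\mathcal T_q$. So $D_q\le0$ by (T), and $\bar u-u_q=O(1/c)$. The deviations $u_q-\bar u$ sum to zero, so all of them are $O(1/c)$. It follows that $\Omega_q=O(1/c)$. ∎

**Proposition 9.** We drop the index of user 1 from its data. By hypothesis $0<c_1<L_1$. Choose $t_0$ interior to $\mathcal T_1$ with $\sum_k\Lambda_k(t_0)>c_1$, and put $m_k(t)=\Phi(s_k\hat\beta_k-d_kt)$.

Give each user $j\ge2$ the sensing data of user 1, except that $t_j^{\max}=t_0$ and $\alpha_{j,k}=m_k(t_0)\le\alpha_k$. These data are standard, $\mathcal T_j=\{t_0\}$, and $L_j\le L_1$. Thus $c^\star$ has the stated value, and $\Omega_1=\frac12c_1(t-t_0)^2$.

Set all cross gains to zero, and give user 1

$$a_k=1,\qquad w_k=A(t_0)(1-\beta_k)/m_k(t_0).$$

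All other transmission data are arbitrary, except for $I^{\max}$ and the $I_j^{\max}$ with $j\ge2$, which are chosen below. Define

$$g_k(t)=\frac{A(t)(1-\beta_k)}{w_km_k(t)}.$$

Then $g_k(t_0)=1$ and $g_k'(t_0)=d_kh_{0,k}(t_0)-\kappa(t_0)>0$. By the bounds in Step 5 of Appendix B, $h(\gamma)<s\,h(z)$, so $\Phi(\gamma)/\Phi(z)$ decreases in $\gamma$. Every strategy of user 1 therefore satisfies

$$R_1\le\max_kg_k(t)\,J_1\le\bar g\,J_1,\qquad\bar g:=\max_{k,\ t\in\mathcal T_1}g_k(t). \tag{23}$$

For $t$ slightly above $t_0$, the strategy $\gamma_k=\hat\beta_k$, $p_k=g_k(t)-1$ is feasible. At price 1 its payoff is

$$\sum_kA(t)(1-\beta_k)\Big(\log g_k-1+\frac1{g_k}\Big)-\Omega_1=\frac12\Big(\sum_k\Lambda_k(t_0)-c_1+o(1)\Big)(t-t_0)^2>0.$$

Fix one such strategy. There are $v>0$ and $\pi_0>1$ such that it earns at least $v$ at every price $\pi\le\pi_0$. Choose $\varepsilon>0$ such that $\max_kg_k(t)<\pi_0$ whenever $|t-t_0|<\varepsilon$.

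Consider a best response of user 1 to a price $\pi\ge0$.

- If $\pi\le\pi_0$, its payoff is at least $v$, so $R_1\ge v$.
- If $\pi>\pi_0$, its payoff is nonnegative, since silence at $t_0$ earns zero. If it uses any power, (23) forces $|t-t_0|\ge\varepsilon$, and so $R_1\ge c_1\varepsilon^2/2$.

Put $J_0=\min\{v,\ c_1\varepsilon^2/2\}/\bar g>0$. By (23), either $J_1\ge J_0$, or else $J_1=0$ and $\pi>\pi_0$. Choose positive limits with

$$\sum_{j\ge2}I_j^{\max}<I^{\max}<J_0.$$

The first alternative violates the global interference constraint. The second leaves that constraint slack at a positive price. Both contradict (4), so the game has no NE. ∎

## References

[1] J.-S. Pang and G. Scutari, "Joint sensing and power allocation in nonconvex cognitive radio games: Quasi-Nash equilibria," *IEEE Trans. Signal Process.*, vol. 61, 2013; arXiv:1212.6225.

[2] G. Scutari and J.-S. Pang, "Joint sensing and power allocation in nonconvex cognitive radio games: Nash equilibria and distributed algorithms," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1212.6437.

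[3] J.-S. Pang and G. Scutari, "Nonconvex games with side constraints," *SIAM J. Optim.*, vol. 21, 2011.

[4] X. Huang, B. Beferull-Lozano, and C. Botella, "Quasi-Nash equilibria for non-convex distributed power allocation games in cognitive radios," *IEEE Trans. Wireless Commun.*, vol. 12, 2013.

[5] Z. Xiao and U. V. Shanbhag, "Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games," arXiv:2603.00934, 2026.

[6] Z. Quan, S. Cui, A. H. Sayed, and H. V. Poor, "Optimal multiband joint detection for spectrum sensing in cognitive radio networks," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[7] F. Foukalas, G. T. Karetsos, and L. Merakos, "Capacity optimization through sensing threshold adaptation for cognitive radio networks," arXiv:1301.6348, 2013.

[8] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, 2006.

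[9] S. Boyd, S.-J. Kim, L. Vandenberghe, and A. Hassibi, "A tutorial on geometric programming," *Optim. Eng.*, vol. 8, 2007.

[10] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, 1953.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.
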